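\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{myDef}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}^n}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Parallel Queries Do Not Speed Up Deterministic Convex Optimization:\\ Lower Bounds for Delayed Gradient and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a fixed Lipschitz convex function in $n$ dimensions when feedback is delayed, or when $K$ queries are made in parallel. In 1994, Nemirovski proved that deterministic methods with polynomial $K$ need about $n^{1/3}\ln(1/\epsilon)$ stages to reach accuracy $\epsilon$, and conjectured that the exponent is really one. The best known exponent has been $1/2$. We prove that it is one. On the Euclidean ball, a deterministic method with as many as $e^{c\sqrt n}$ gradient queries per stage needs $\Omega(n\ln(1+1/(n\epsilon^2)))$ stages. This is the complexity with one query per stage, so parallelism gains only a constant factor at every accuracy. If only function values are observed, polynomially many parallel queries gain only logarithmic factors, and $\widetilde\Omega(n^2)$ stages are needed for $\epsilon=n^{-1/2}$. Known randomized methods need $\widetilde O(n^{2/3})$ stages at this accuracy. For online learning with delay $d$ and horizon $T$, it follows that a deterministic player with bandit feedback has minimax regret $\widetilde\Theta(\sqrt{ndT})$ for $nd\le T\le n^2d$, even if the loss never changes. Thus the joint effect of delays and bandit feedback cannot be removed without randomization. All the lower bounds come from one adversary, which combines optimal transport with concentration of measure.
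\end{abstract}

\section{Introduction}
In online convex optimization with delayed feedback \citep{WO02,QK15}, a player picks an action $x_t$ in a convex set $\mathcal K\subseteq\R^n$ at each round $t$ and pays a convex loss $f_t(x_t)$. The feedback of this round reaches the player only at the end of round $t+d-1$. It may be a gradient or, in bandit convex optimization (BCO), just the number $f_t(x_t)$. Performance over $T$ rounds is measured by
\[
\re(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).
\]

A player can always wait for each answer, which slows it down by a factor of $d$. The basic question is whether the $d$ queries made while waiting are worth more than one. \citet{Wan24} showed that they are in BCO. By averaging random gradient estimates over blocks of rounds, they obtained regret $O(\sqrt nT^{3/4}+\sqrt{dT})$, in which the costs of bandit feedback and of delay add instead of multiplying. The term $\sqrt{dT}$ is optimal, but the classical lower bound changes the loss every $d$ rounds. It does not explain what delay costs when the loss is fixed, nor whether the randomness is essential.

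For a fixed loss, this is the problem of parallel complexity, in which a method submits $K=d$ queries per stage. \citet{Nem94} posed it for deterministic methods and convex functions from the cube to $[0,1]$. With one gradient query per stage, $\Theta(n\ln(1/\epsilon))$ stages are necessary and sufficient. With $K$ queries, he proved a lower bound of order $(n/\ln(2Kn))^{1/3}\ln(1/\epsilon)$, and conjectured that the saving is in fact at most logarithmic in $K$ (see also \citealp{DG20}). \citet{BJLLS19} raised the exponent from $1/3$ to $1/2$ on the Euclidean ball. To our knowledge, no larger exponent was known at polynomial accuracy, even for deterministic methods.

In this paper, we close this gap for deterministic methods. On the ball, we determine the complexity up to a constant factor for all $K\le e^{c\sqrt n}$, and it does not depend on $K$. On the cube, we prove the bound $\Omega(n\ln(1/\epsilon)/\ln(2Kn))$, already at constant accuracy. Our adversary keeps a probability measure on the possible slopes of the function, and uses two facts.
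\begin{itemize}
\item Any $K$ queries can be given values such that each has a set of admissible subgradients of a prescribed small measure. Almost all slopes remain available for later use.
\item By concentration of measure, all these sets pass close to a single random vector. Hence $K$ answers reveal little more than one direction.
\end{itemize}

We then consider bandit feedback. One might expect $\mathrm{poly}(n)$ parallel values to replace a gradient through finite differences. For deterministic methods they do not: the adversary can answer about $n$ consecutive stages before committing to any subgradient. This multiplies the lower bound by $\widetilde\Omega(n)$, which is tight up to logarithmic factors. It also shows that the decoupling of \citet{Wan24} requires randomization, even for a fixed loss observed without noise.

\section{Related work}
We review the work on parallel queries first, and then the work on delayed and bandit feedback.

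\subsection{Parallel convex optimization}
The construction of \citet{Nem94} was extended to randomized methods and other geometries by \citet{BS18}, \citet{DG20} and \citet{NSB26}. \citet{BJLLS19} added a ``wall'' to it, and showed that the subgradient method is optimal for up to $\widetilde O(\sqrt n)$ stages. Beyond this point, randomized smoothing is faster \citep{DBW12}. It achieves $\widetilde O(n^{1/3}\epsilon^{-2/3})$ stages on the ball \citep{BJLLS19,CJJ23,JST24} and on the cube \citep{CGJS23}. Our lower bounds therefore cannot hold for general randomized methods.

Two other limits on deterministic methods are close in spirit: the hardness of approximating volume \citep{BF87}, and the impossibility of dimension-free rates in nonsmooth nonconvex optimization \citep{JKLSZ23}. Our tools are classical. Resisting oracles and nested rescaling go back to \citet{NY83}. Lemma~\ref{lem-alloc} is a variant of the variational principle of semi-discrete optimal transport \citep{AHA98}. The freezing of constraints in Section~\ref{sec-ana} is borrowed from \citet{LM15}, and the passage to smooth functions follows \citet{GN15}.

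\subsection{Delayed and bandit feedback}
With gradient feedback and changing losses, the minimax regret is $\Theta(\sqrt{dT})$ \citep{WO02,QK15}. \citet{HMZ20} and \citet{Bis22} adapted the bandit method of \citet{FKM05} to delays, with bounds in which the dimension multiplies the delay. \citet{Wan24} removed this product, and \citet{RAR26} replaced the maximum delay by the average delay. All these bandit algorithms are randomized.

For exact values and no delay, \citet{Pro96} gave a deterministic method with $\widetilde O(n^2)$ queries, and \citet{Ker26} proved a nearly quadratic lower bound. The new content of our bandit bound is that it survives when $K$ is large.

\section{Main results}
We begin with the model and two tools, then describe the adversary, and finally state the bounds.

\subsection{Preliminaries}
Let $\B$ be the unit Euclidean ball, and set
\[
\lambda=\ln(2Kn),\qquad \cN(n,\epsilon)=n\ln\left(1+\frac1{n\epsilon^2}\right).
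\]
The quantity $\cN(n,\epsilon)$ is of order $\epsilon^{-2}$ for $\epsilon\ge n^{-1/2}$, and of order $n\ln(1/\epsilon)$ for $\epsilon\le1/n$. The letter $c$ denotes a sufficiently small positive absolute constant. We do not optimize constants.

\begin{myDef}
At a query $x\in\R^n$, the \emph{value oracle} returns $f(x)$. The \emph{local oracle} returns the germ of $f$ at $x$, i.e., the class of all functions that agree with $f$ near $x$. A deterministic \emph{$K$-parallel method} chooses $K$ queries in each stage as an arbitrary function of the earlier answers.
\end{myDef}
The germ determines the value, all subgradients, and all higher derivatives that exist. We say that a method \emph{reaches accuracy $\epsilon$} on a set $\mathcal K$ when it queries a point $x\in\mathcal K$ with $f(x)-\inf_{\mathcal K}f\le\epsilon$. Allowing an output that is not queried saves at most one stage.

\begin{myDef}
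Fix $K$, an oracle and a norm. A pair $(N,\gamma)$ is \emph{hard} if, for every deterministic $K$-parallel method, there are a convex $1$-Lipschitz function $f:\R^n\to\R$ and a point $x^*$ with $\|x^*\|\le1$ such that $f(x^*)\le0$, while $f(x)\ge\gamma$ at every query of the first $N$ stages.
\end{myDef}

The first tool assigns values to queries. Think of a function $\phi$ on slopes as describing the affine pieces $x\mapsto\ip gx-\phi(g)$ that may still be used.
\begin{lem}\label{lem-alloc}
Let $\mu$ be a probability measure on a compact set $\Omega\subset\R^n$, let $\phi:\Omega\to\R$ be continuous, and let $0<p<1/K$. For any $x_1,\dots,x_K\in\R^n$, there are $y_1,\dots,y_K\in\R$ such that $\phi'(g)=\max\{\phi(g),\max_i(\ip g{x_i}-y_i)\}$ satisfies
\[
\mu\{g:\phi'(g)=\ip g{x_i}-y_i\}\ge p\quad\text{for all }i,\qquad \mu\{g:\phi'(g)>\phi(g)\}\le Kp.
\]
\end{lem}

The second tool is concentration of measure.
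\begin{lem}\label{lem-conc}
(\citealp{ABV98,McD89}) Let $A$ be a nonempty closed set, and let $A'=\{v:\dist(v,A)\ge r\}$.
\begin{itemize}
\item[(a)] For the uniform measure on the unit sphere of $\R^n$ with the Euclidean distance, $\mu(A)\mu(A')\le e^{-nr^2/4}$.
\item[(b)] For a product measure on $s$ finite factors with the Hamming distance, $\mu(A)\mu(A')\le e^{-r^2/s}$.
\end{itemize}
\end{lem}

\subsection{Our adversary}
It helps to recall where the earlier construction stops. \citet{Nem94} uses functions of the form $\max_t(\ip{v_t}x-t\tau)$, and reveals one direction $v_t$ per stage. In the Euclidean version, a hidden direction has inner product about $n^{-1/2}$ with a query, so $\tau$ must be at least this large. The total offset $k\tau$ must stay below the gap $k^{-1/2}$, which allows only $k\approx n^{1/3}$ stages.

We hide the future directions by tilting the current piece separately for each query. A tilt of size about $n^{-1/2}$ toward the query is enough to dominate a future direction. The difficulty is that it must also dominate the future tilts, so the sizes seem to add up over the stages. Lemma~\ref{lem-alloc} avoids this. Each query uses up only a tiny measure of slopes, and the size of the tilt depends only logarithmically on that measure.

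Algorithm~\ref{alg} gives the details. Here $\mu$ is a symmetric probability measure on a compact subset $\Omega$ of the dual unit ball. There are $k$ epochs of $m$ stages each. The \emph{cell} of a query $x$ with assigned number $y_x$ is
\[
C_x=\{g\in\Omega:\phi(g)=\ip gx-y_x\},
\]
and it can only shrink as $\phi$ grows. Repeated queries are treated as separate queries. The anchor $z_t$ ensures that all pieces of epoch $t$ are at most $a_t$ at $z_t$. The anchors and the directions $v_t$ are specified in the proofs.

\begin{algorithm}[t]
\caption{Resisting oracle}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu$, $k$, $m$, $p\in(0,1]$, and $a_1,\dots,a_k>0$, where $m=1$ for the local oracle
\STATE \textbf{Initialization:} set $\phi\equiv-\infty$, $F_0\equiv-\infty$, $\gamma=\min_ta_t/4$, and $\tau=\gamma/k$
\FOR{$t=1,\dots,k$}
\STATE Choose $z_t\in\R^n$, and set $\phi(g)\leftarrow\max\{\phi(g),\ip g{z_t}-a_t\}$
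\FOR{$j=1,\dots,m$}
\STATE Receive $K$ queries $x$, obtain $y_x$ from Lemma~\ref{lem-alloc} with mass $p_j=p(4K)^{-j}$, and set $\phi\leftarrow\phi'$
\STATE (Value oracle) Answer each query $x$ with $\max\{F_{t-1}(x),y_x-t\tau\}$
\ENDFOR
\STATE Choose $v_t$, and for each query $x$ of this epoch let $g_x$ be a point of $C_x$ closest to $v_t$
\STATE Set $F_t(\cdot)=\max\{F_{t-1}(\cdot),\max_x(\ip{g_x}{\cdot}-\phi(g_x)-t\tau)\}$
\STATE (Local oracle) Answer each query of this epoch with the germ of $F_t$
\ENDFOR
\STATE \textbf{Output:} $f=F_k$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}
Our first result concerns gradient feedback, and any other local feedback.
\begin{thm}\label{thm-loc}
Let $\ln(2Kn)\le c\sqrt n$ and $0<\epsilon\le c$. To reach accuracy $\epsilon$ on $\B$ for all convex $1$-Lipschitz functions, a deterministic $K$-parallel method with the local oracle needs $\Omega(\cN(n,\epsilon))$ stages. One query for a value and a subgradient per stage achieves $O(\cN(n,\epsilon))$.
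\end{thm}
\textbf{Remark.} The bound of \citet{BJLLS19} stops growing at $\epsilon\approx n^{-1/4}$, whereas Theorem~\ref{thm-loc} is tight at every accuracy. At $\epsilon=n^{-1/2}$, deterministic methods need $\Theta(n)$ stages, while $\widetilde O(n^{2/3})$ suffice for randomized ones.

With bandit feedback, a further factor of the dimension is lost.
\begin{thm}\label{thm-val}
In the setting of Theorem~\ref{thm-loc}, a deterministic $K$-parallel method with the value oracle needs
\[
\Omega\left(\frac{n\,\cN(n,\epsilon)}{\ln(2K)\ln(2Kn)}\right)
\]
stages. One value query per stage achieves $O(n\ln(n/\epsilon)\,\cN(n,\epsilon))$.
\end{thm}
\textbf{Remark.} A randomized method can estimate a smoothed gradient from one stage of value queries. So at $\epsilon=n^{-1/2}$ and polynomial $K$, the separation is $\widetilde\Theta(n^2)$ against $\widetilde O(n^{2/3})$.

\textbf{Remark.} A method that uses $b$ random bits can be run with all $2^b$ seeds at once. Hence our lower bounds apply to it with $K$ replaced by $2^bK$, and one function defeats every seed. For polynomial $K$, any speedup by more than a constant factor in Theorem~\ref{thm-loc} requires $\Omega(\sqrt n)$ random bits.

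Next, we turn to the class considered by \citet{Nem94}.
\begin{thm}\label{thm-cube}
Consider deterministic $K$-parallel methods with the local oracle that reach accuracy $\epsilon$ for all continuous convex functions $f:\mathcal K\to[0,1]$.
\begin{itemize}
\item[(a)] If $\mathcal K=[-1,1]^n$, $\ln(2Kn)\le cn$ and $\epsilon\le c$, then $\Omega(n\ln(1/\epsilon)/\ln(2Kn))$ stages are needed.
\item[(b)] If $\mathcal K$ is any convex body, $\ln(2Kn)\le c\sqrt n$ and $\epsilon\le n^{-2}$, then $\Omega(n\ln(1/\epsilon))$ stages are needed.
\end{itemize}
\end{thm}
\textbf{Remark.} Part (a) shows that the saving is $O(\ln K)$, as conjectured, for $n^{\Omega(1)}\le K\le e^{cn/2}$. Part (b) matches the sequential center-of-gravity method, so at high accuracy there is not even a logarithmic saving.

Smoothness does not make parallel queries useful either.
\begin{thm}\label{thm-smooth}
Let $\ln(2Kn)\le c\sqrt n$ and $1\le N\le cn$. For every deterministic $K$-parallel method with the local oracle, there is a convex function $f$ with $1$-Lipschitz gradient such that $f(x)-\min_{\B}f\ge2^{-15}N^{-2}$ at every query of the first $N$ stages.
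\end{thm}
\textbf{Remark.} This is the rate of sequential accelerated gradient descent.

Finally, we state the consequence for regret.
\begin{thm}\label{thm-reg}
Let $\mathcal K=\B$, let every delay equal $d$, and assume $\ln(2dn)\le c\sqrt n$. For every horizon $T$ and every deterministic player, there is a convex $1$-Lipschitz function $f$ such that the losses $f_1=\dots=f_T=f$ give
\[
\re(T)=\Omega\left(\min\left\{T,\ \sqrt{mdT},\ md\sqrt n\right\}\right),
\]
where $m=1$ for gradient feedback and $m=n/\ln^2(2dn)$ for bandit feedback. With bandit feedback and a fixed loss, a deterministic player achieves $O(\sqrt{ndT\ln(nT)})$.
\end{thm}
\textbf{Remark.} For $nd\le T\le n^2d$, the deterministic bandit regret is therefore $\widetilde\Theta(\sqrt{ndT})$. For example, if $d=n^3$ and $T=n^4$, every deterministic player suffers $\Omega(T/\ln T)$ on some fixed loss. The randomized algorithm of \citet{Wan24} has expected regret $O(T^{7/8})$ for these parameters, even with changing losses.

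\section{Analysis}\label{sec-ana}
This section proves the lower bounds in Theorems~\ref{thm-loc} and~\ref{thm-val}. The remaining proofs are in the appendix.

\subsection{Proof of the lower bounds in Theorems \ref{thm-loc} and \ref{thm-val}}
The first lemma reduces the problem to the choice of anchors and directions. The second one repeats a construction at smaller scales.
\begin{lem}\label{lem-adv}
For any choice of the $z_t$ and $v_t$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] When $g_x$ is selected, $\mu(C_x)\ge\eta$, where $\eta=\frac23p(4K)^{-m}$.
\item[(b)] The function $f$ is convex and $1$-Lipschitz, and all answers are correct for $f$. Moreover, $f=F_t$ on the open ball of radius $\tau/2$ around every query of epoch $t$.
\item[(c)] Suppose that a point $x^*$ satisfies
\begin{gather}
\ip{g_x}{z_t-x^*}\ge a_t\quad\text{for every epoch $t$ and every query $x$ of that epoch},\label{cond1}\\
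\mu\{g:|\ip g{z_t-x^*}|\le a_t/2\text{ for all }t\le k\}\ge kp.\label{cond2}
\end{gather}
Then $f(x^*)\le0$, and $f(x)\ge\gamma$ at every query.
\end{itemize}
\end{lem}
\begin{lem}\label{lem-nest}
For either oracle and any norm, if $(N,\gamma)$ is hard and $0<\gamma\le1$, then $(JN,(\gamma/8)^{2J})$ is hard for every integer $J\ge1$.
\end{lem}

The main step is the following lemma. Let $c_0=10^{-6}$.
\begin{lem}\label{lem-main}
Let $m,q,B$ be positive integers with
\begin{equation}\label{param}
\lambda\left(m\ln(2K)+\lambda\right)\le c_0n,\qquad q\le c_0n,\qquad 2^B\le2n.
\end{equation}
Then $(mqB,4^{-B-2}/\sqrt q)$ is hard in the Euclidean norm for the value oracle, and also for the local oracle if $m=1$.
\end{lem}
\begin{proof}
Let $\mu$ be uniform on the unit sphere, and set $k=qB$, $p=2^{-B}/k$ and $\theta=1/50$. Split the epochs into $B$ consecutive \emph{phases} $I_1,\dots,I_B$ of $q$ epochs each, and let $b(t)$ be the phase of epoch $t$. Define
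\[
h_b=\frac{4^{-b}}{\sqrt q},\qquad a_t=\frac{h_{b(t)}}4,\qquad z_1=0,\qquad z_{t+1}=z_t-h_{b(t)}w_t,\qquad x^*=z_{k+1}.
\]
Thus $\gamma=4^{-B-2}/\sqrt q$. The step is $w_t=\Pi_tv_t$, where the orthogonal projection $\Pi_t$ is defined as follows.

During phase $b$, for each completed epoch $t$, let $Z_t$ be the running sum of $\ip{v_t}{w_u}$ over the completed epochs $u\in I_b$ with $u>t$. We call $t$ \emph{frozen} from the moment that $|Z_t|\ge\theta2^{b-b(t)}$ until the end of the phase. The map $\Pi_u$ projects onto the orthogonal complement of the vectors $v_t$ that are frozen when epoch $u$ starts. So $Z_t$ stays constant once $t$ is frozen.

We also keep track of the slopes that are nearly orthogonal to the path of anchors. Let $G_0$ be the sphere, and let
\[
G_b=\Big\{g\in G_{b-1}:\Big|\sum_{u\in I_b,\,u\le t}\ip g{w_u}\Big|\le\theta\text{ for all }t\in I_b\Big\}.
\]
Finally, set $r^2=\frac4n(2m\ln(2K)+7\lambda)$. By \eqref{param}, we have $\lambda\ge1$ and $r^2\le28c_0/\lambda$, so $r\le\theta$ and $\theta^2/(2r^2)\ge7\lambda$. Also $k\le n^2$, there are at most $n^3K$ queries, and
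\begin{equation}\label{eta}
\ln(1/\eta)\le m\ln(4K)+\ln(3n^3)\le2m\ln(2K)+3\lambda.
\end{equation}

\emph{Choice of the directions.} We claim that, whatever happened in the earlier phases, the directions of phase $b$ can be chosen so that the following hold.
\begin{itemize}
\item[(i)] $\|g_x-v_t\|_2\le r$ for every query $x$ of every epoch $t\in I_b$.
\item[(ii)] $|\sum_{u\in I_b,\,u>t}\ip{g_x-v_t}{w_u}|\le\theta$ for every query $x$ of every epoch $t$ with $b(t)\le b$ and $\|g_x-v_t\|_2\le r$.
\item[(iii)] For $u\in I_b$, we have $|\ip{v_t}{w_u}|\le\theta$ for all $t<u$, and $\|w_u\|_2^2\ge2/5$ if $\operatorname{rank}\Pi_u\ge n/2$.
\item[(iv)] At most $n/2$ epochs are frozen during the phase.
\item[(v)] $\mu(G_b)\ge\mu(G_{b-1})/2$.
\item[(vi)] $\|\sum_{u\in I_b}w_u\|_2\le3\sqrt q$.
\end{itemize}
To prove the claim, draw the $v_u$ with $u\in I_b$ independently from $\mu$.\footnote{No measurability assumption on the method is needed. Partition the sphere into finitely many Borel sets of arbitrarily small diameter, and replace each $v_u$ by its conditional mean on its set. The process then has finitely many outcomes, and \eqref{subg} still holds by Jensen's inequality. The radius $r$ and the distance used for (iii) change by an arbitrarily small amount, which the slack in the estimates absorbs.} The cells of epoch $u$ and the projection $\Pi_u$ are determined before $v_u$ is drawn. Conditionally on the past, for every vector $e$ determined by the past, the standard moment bounds for the sphere give
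\begin{equation}\label{subg}
\E\ip e{w_u}=0,\qquad \E\ip e{w_u}^2\le\frac{\|e\|_2^2}n,\qquad \E\exp\ip e{w_u}\le\exp\left(\frac{\|e\|_2^2}{2n}\right).
\end{equation}

By Lemma~\ref{lem-adv}(a), Lemma~\ref{lem-conc}(a) and \eqref{eta}, each inequality in (i) fails with probability at most $e^{-nr^2/4}/\eta\le e^{-4\lambda}$. In (ii), the vector $g_x-v_t$ is known at the end of epoch $t$, so the sum is a martingale with at most $q\le n$ terms. By \eqref{subg} and the Chernoff bound, each inequality fails with probability at most $2e^{-\theta^2/(2r^2)}\le2e^{-4\lambda}$.

Each inequality of the first kind in (iii) fails with probability at most $2e^{-n\theta^2/2}$. The same bound holds for the second kind. Indeed, if $\operatorname{rank}\Pi\ge n/2$, then $\{v:\|\Pi v\|_2^2\ge1/2\}$ has measure at least $1/2$ by symmetry. Its distance from $\{v:\|\Pi v\|_2^2\le2/5\}$ exceeds $0.07$, so Lemma~\ref{lem-conc}(a) applies. Since $n\theta^2/2\ge100\lambda$, the total failure probability of (i)--(iii) is at most $3n^3Ke^{-4\lambda}+2n^4e^{-100\lambda}\le1/10$.

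For (iv), the final value of $Z_t$ has second moment at most $q/n$. By Chebyshev's inequality, the expected number of frozen epochs is at most
\[
\sum_{j\ge0}q\cdot\frac{q}{n\theta^24^j}=\frac{4q^2}{3n\theta^2}\le\frac n{200},
\]
so (iv) fails with probability at most $1/100$. For (v), Doob's inequality shows that each fixed $g\in G_{b-1}$ is excluded from $G_b$ with probability at most $q/(n\theta^2)\le1/400$. By Fubini's theorem and Markov's inequality, (v) fails with probability at most $1/200$. Lastly, $\E\|\sum_{u\in I_b}w_u\|_2^2\le q$, so (vi) fails with probability at most $1/9$. These probabilities sum to less than one, which proves the claim. We fix such directions for $b=1,\dots,B$ in turn.

\emph{Verification.} By (vi), $\|x^*\|_2\le3\sum_b4^{-b}\le1$. Let $x$ be a query of an epoch $t\in I_b$. By (i), (iii) and (iv),
\[
\ip{g_x}{w_t}\ge\|w_t\|_2^2-r\ge2/5-\theta.
\]
By the freezing rule and (iii), $|Z_t|\le\theta2^j+\theta$ at the end of phase $b+j$. Together with (ii), this gives $|\sum_{u\in I_{b+j},\,u>t}\ip{g_x}{w_u}|\le\theta2^j+2\theta$. Therefore
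\[
\ip{g_x}{z_t-x^*}=\sum_{u\ge t}h_{b(u)}\ip{g_x}{w_u}
\ge h_b\Big(\frac25-\theta-\theta\sum_{j\ge0}\frac{2^j+2}{4^j}\Big)
\ge h_b\Big(\frac25-6\theta\Big)\ge a_t,
\]
which is \eqref{cond1}. For $g\in G_B$ and $t\in I_b$, we have
\[
|\ip g{z_t-x^*}|\le2\theta h_b+\theta\sum_{j\ge1}4^{-j}h_b\le a_t/2.
\]
By (v), $\mu(G_B)\ge2^{-B}=kp$, which gives \eqref{cond2}. Lemma~\ref{lem-adv} completes the proof.
\end{proof}

We now choose the parameters. If $c$ is small, then $\lambda^2\le c_0n/2$. The first condition in \eqref{param} then holds for
\begin{equation}\label{choice-m}
m=1\quad\text{(local oracle)},\qquad m=\left\lfloor\frac{c_0n}{2\lambda\ln(2K)}\right\rfloor\ge1\quad\text{(value oracle)}.
\end{equation}
Both lower bounds follow once we show that, for every $\epsilon\le2^{-7}$,
\begin{equation}\label{goal}
\text{some pair }(N,\gamma)\text{ with }\gamma>\epsilon\text{ and }N=\Omega(m\,\cN(n,\epsilon))\text{ is hard.}
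\end{equation}
Let $q_0=\lfloor c_0n\rfloor$. If $\epsilon\sqrt n>2^{-24}$, apply Lemma~\ref{lem-main} with $B=1$ and $q=\min\{q_0,\lfloor(128\epsilon)^{-2}\rfloor\}$. Then $\gamma\ge2\epsilon$ and $q=\Omega(\epsilon^{-2})$, which proves \eqref{goal} in this case.

For smaller $\epsilon$, we show that $(mq_0B,2^{-12B}/\sqrt n)$ is hard for every integer $B\ge1$. Let $B_0=\lfloor\log_2(2n)\rfloor\ge14$. For $B\le B_0$, this follows from Lemma~\ref{lem-main}. For $B=B_0$, the gap in that lemma satisfies $\gamma/8\ge2^{-3B_0}$. So for $B>B_0$, Lemma~\ref{lem-nest} with $J=\lceil B/B_0\rceil$ gives at least $mq_0B$ stages and a gap of at least $2^{-6B_0J}\ge2^{-12B}$.

If $\epsilon\sqrt n\le2^{-24}$, the largest $B$ with $2^{-12B}>\epsilon\sqrt n$ is at least $\frac1{24}\log_2(1/(\epsilon\sqrt n))$. This proves \eqref{goal} in the remaining case.

\section{Conclusion and future work}
For deterministic convex optimization, the queries made while waiting for feedback are worth essentially one query. With gradients this holds up to a constant factor, and with function values up to logarithmic factors. The known gains from parallel queries in these problems, and the decoupling of delays from bandit feedback, are thus due to randomization.

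Three questions remain. First, when $K=n^{o(1)}$ and $\epsilon$ is not small, our bound on the cube has $\ln(2Kn)$ in place of the conjectured $\ln(2K)$. We do not know whether the sharper form holds in this range. Second, we do not know whether $e^{\Theta(\sqrt n)}$ queries is the true threshold for a speedup in Theorem~\ref{thm-loc}. Third, the two bounds in Theorem~\ref{thm-val} still differ by logarithmic factors.

\appendix

\section{Proof of Lemmas \ref{lem-alloc} and \ref{lem-adv}}
For Lemma~\ref{lem-alloc}, consider the continuous convex function
\[
\Phi(y)=\int\max\Big\{\phi(g),\max_i(\ip g{x_i}-y_i)\Big\}\,d\mu(g)+p\sum_{i=1}^Ky_i.
\]
Let $s=\max\{0,-\min_iy_i\}$. Since $\Omega$ is compact, there is a constant $C$ independent of $y$ with
\[
\Phi(y)\ge-C+(1-Kp)s+p\sum_i(y_i+s).
\]
Since $s$ and all $y_i+s$ are nonnegative, $\Phi$ is coercive and has a minimizer. Every one-sided directional derivative at the minimizer is nonnegative, and it can be computed by dominated convergence. In the direction $-e_i$, it equals $\mu\{g:\phi'(g)=\ip g{x_i}-y_i\}-p$. In the direction $(1,\dots,1)$, it equals $Kp-\mu\{g:\phi'(g)>\phi(g)\}$. This proves Lemma~\ref{lem-alloc}.

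We turn to Lemma~\ref{lem-adv}. A query in stage $j$ of an epoch starts with a cell of measure at least $p_j$. A slope leaves the cell only if $\phi$ strictly increases at that slope. In the rest of the epoch, this affects a set of measure at most $K\sum_{i>j}p_i\le p_j/3$. This proves (a).

The function $f$ is a maximum of affine pieces with slopes in $\Omega$, so it is convex and $1$-Lipschitz. Let $x$ be a query of epoch $t$. From the time it is received,
\begin{equation}\label{dom}
\phi(g)\ge\ip gx-y_x\quad\text{for all }g\in\Omega.
\end{equation}
Hence every piece added in an epoch $u\ge t$ is at most $y_x-u\tau$ at $x$. The piece with slope $g_x$ equals $y_x-t\tau$ there. It follows that
\[
f(x)=F_t(x)=\max\{F_{t-1}(x),y_x-t\tau\}.
\]
Moreover, every piece from a later epoch is at most $F_t(x)-\tau$ at $x$. By the Lipschitz property, it stays below $F_t$ within distance $\tau/2$ of $x$. This proves (b).

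For (c), the anchor of epoch $t$ gives $\phi(g_x)\ge\ip{g_x}{z_t}-a_t$. So the corresponding piece is at most $\ip{g_x}{x^*-z_t}+a_t$ at $x^*$, and \eqref{cond1} yields $f(x^*)\le0$.

Now let $\phi$ be the final function. Outside a set of measure at most $kK\sum_jp_j\le kp/3$, no application of Lemma~\ref{lem-alloc} has changed $\phi$, and there $\phi(g)=\max_u(\ip g{z_u}-a_u)$. Fix a query $x$ of epoch $t$. The set in \eqref{cond2} is symmetric, so its intersection with $\{g:\ip g{x-x^*}\ge0\}$ has measure at least $kp/2$. This intersection therefore contains a slope $g$ with $\phi(g)=\ip g{z_u}-a_u$ for some $u$. By \eqref{dom},
\[
y_x\ge\ip g{x-x^*}+\ip g{x^*-z_u}+a_u\ge a_u/2\ge2\gamma.
\]
Thus $f(x)\ge y_x-t\tau\ge\gamma$.

\section{Proof of Lemma \ref{lem-nest}}
By induction, it suffices to show that if $(N,\gamma)$ and $(N',\gamma')$ are hard with $\gamma,\gamma'\le1$, then $(N+N',\gamma^2\gamma'/64)$ is hard. The function we use is
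\[
\widetilde f(x)=\tfrac12\max\{H_1(2x),H_2(2x)\}-\gamma/4,
\]
where
\[
H_1(\xi)=\max\{f(\xi),\|\xi\|-1\},\qquad H_2(\xi)=\frac\gamma2+\frac{\gamma^2}{32}f'\left(\frac{2(\xi-u)}\gamma\right).
\]

The ingredients are chosen in two steps. First, run the given method for $N$ stages with $H_2$ omitted. Each answer is determined by one answer for $f$, so this is a deterministic $K$-parallel method for $f$. Let $f$ and the point $u$ witness the hardness of $(N,\gamma)$ against it, and fix this transcript. Second, continue the method from this transcript with answers from $\widetilde f$. This is a deterministic $K$-parallel method for $f'$. Let $f'$ and $u'$ witness the hardness of $(N',\gamma')$ against it.

The function $\widetilde f$ is convex and $1$-Lipschitz. The point $\xi^*=u+\gamma u'/2$ has norm at most $2$, and both $H_1(\xi^*)$ and $H_2(\xi^*)$ are at most $\gamma/2$. So $\widetilde f(\xi^*/2)\le0$.

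Let $x=\xi/2$ be a query of the first $N$ stages. Then $H_1(\xi)\ge\gamma$. Since $H_2$ is $(\gamma/16)$-Lipschitz,
\[
H_2(\xi)\le\frac\gamma2+\frac\gamma{16}(\|\xi\|+2)\le\frac\gamma2+\frac\gamma{16}(H_1(\xi)+3)\le\frac34H_1(\xi).
\]
Hence $H_2$ is inactive near $\xi$, the fixed transcript is correct for $\widetilde f$, and $\widetilde f(x)\ge\gamma/4$. At the queries of the next $N'$ stages, $H_2$ gives $\widetilde f\ge\gamma^2\gamma'/64$.

\section{Proof of Theorem \ref{thm-cube}}
For (a), we use the norm $\|\cdot\|_\infty$. Let $s=\lceil128\lambda\rceil$, $l=\lfloor n/s\rfloor$ and $k=\lfloor l/16\rfloor$. For small $c$, we have $k\ge1$ and $k=\Omega(n/\lambda)$. Fix $s$ disjoint groups of $l$ coordinates. Let $\Omega$ consist of the vectors that have exactly one entry $\pm1/s$ in each group and are zero elsewhere. These vectors have unit $\ell_1$ norm. The uniform measure $\mu$ on $\Omega$ is a symmetric product measure on $s$ factors, and we measure distances in $\Omega$ by the number of groups in which two vectors differ.

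Run Algorithm~\ref{alg} with $m=1$, $p=1/(2k)$, $z_t=0$ and $a_t=1/2$. Then $\eta=1/(12kK)$ and $\gamma=1/8$. In epoch $t$, consider a random $v_t\sim\mu$. By Lemma~\ref{lem-conc}(b), the probability that one of the $K$ cells is at distance at least $s/8$ from $v_t$ is at most $12kK^2e^{-s/64}\le1/4$. The expected number of nonzero coordinates of $v_t$ that lie in the support of some earlier $v_u$ is at most $sk/l\le s/16$. This number exceeds $s/8$ with probability at most $1/2$. Choose a $v_t$ for which neither event occurs.

Set $x^*_i=-\operatorname{sign}(v_{t,i})$ for the first $t$ with $v_{t,i}\ne0$, and $x^*_i=0$ if there is no such $t$. For a query $x$ of epoch $t$, in at least $3s/4$ groups the slope $g_x$ agrees with $v_t$ at a coordinate not used before. Hence $\ip{g_x}{x^*}\le-3/4+1/4$, which is \eqref{cond1}. For $g\sim\mu$, the variable $\ip g{x^*}$ has mean zero and variance at most $1/s$. So $|\ip g{x^*}|\le1/4$ with probability at least $1-16/s\ge kp$, which is \eqref{cond2}.

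Thus $(k,1/8)$ is hard, and by Lemma~\ref{lem-nest}, so is $(Jk,2^{-12J})$ for every $J\ge1$. If $f$ is $1$-Lipschitz and $f(x^*)\le0$, then $\max\{f,0\}/2$ maps the cube into $[0,1]$, and its germs are determined by those of $f$. Taking the largest $J$ with $2^{-12J-1}>\epsilon$ proves (a).

For (b), John's theorem lets us assume $\B\subseteq\mathcal K\subseteq n\B$ after an affine change of variables. Then $\max\{f,0\}/(n+1)$ maps $\mathcal K$ into $[0,1]$. Apply \eqref{goal} with accuracy $(n+1)\epsilon$. Since $\epsilon\le n^{-2}$, we have $n(n+1)^2\epsilon^2\le4\sqrt\epsilon$, and so $\cN(n,(n+1)\epsilon)=\Omega(n\ln(1/\epsilon))$.

\section{Proof of the upper bounds in Theorems \ref{thm-loc} and \ref{thm-val}}\label{app-up}
These bounds use standard sequential techniques. We include them to show that the lower bounds are tight.

\emph{Approximate subgradients from values.} Given $x$ and $\delta\in(0,1/2]$, we find a vector $\widehat g$ with $\|\widehat g\|_2\le1$ and
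\begin{equation}\label{approx}
f(y)\ge f(x)+\ip{\widehat g}{y-x}-\delta(2+\|y-x\|_2)\quad\text{for all }y,
\end{equation}
using $O(n\ln(n/\delta))$ sequential value queries within distance $\delta$ of $x$.

Let $\delta'=\delta/(2\sqrt n)$, and start with the ball of radius $\delta$ around $x$. For $i=1,\dots,n$, take the diameter of the current ball in the direction $e_i$. The slopes of $f$ on this segment lie in $[\alpha,\beta]=[-1,1]$. Split the segment into thirds, and compute the secant slope $\zeta$ of the middle third. By convexity, the slopes lie in $[\alpha,\zeta]$ on the left third and in $[\zeta,\beta]$ on the right third. Keep the third with the shorter range, and repeat until $\beta-\alpha\le\delta'$.

Let $\omega$ be the half-length of the final segment. Replace the current ball by the ball of radius $\omega\delta'/2$ around its midpoint, which is contained in the old ball. For $y$ in the new ball and $g\in\partial f(y)$, the Lipschitz property gives
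\[
g_i\le\frac{f(y+\omega e_i)-f(y)}\omega\le\beta+\delta',
\]
and likewise $g_i\ge\alpha-\delta'$. Set $\widehat g_i=(\alpha+\beta)/2$. At the end, $\widehat g$ is within $\delta$ of a subgradient at a point within $\delta$ of $x$. Projecting $\widehat g$ onto $\B$ preserves this, and \eqref{approx} follows.

\emph{Optimization.} It remains to reach accuracy $\epsilon$ with $O(\cN(n,\epsilon))$ values and vectors satisfying \eqref{approx} for $\delta=\epsilon/10$. If $\epsilon\ge n^{-1/2}$, the projected subgradient method does so.

Otherwise, let $H(x)=f(x)+\dist(x,\B)$, and let $x^*$ minimize $f$ on $\B$. Start from $P=2\B$. At the centroid $x_i$ of $P$, let $g_i$ be $\widehat g$ plus a subgradient of the distance, and intersect $P$ with $\{y:\ip{g_i}{y-x_i}\le0\}$. Suppose that $H(x_i)>f(x^*)+\epsilon$ for all $i\le N$. Then \eqref{approx} gives $\ip{g_i}{x^*-x_i}\le-\epsilon/2$. So $P$ contains $x^*+A$, where
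\[
A=\{y\in\B:|\ip{g_i}y|\le\epsilon/2\text{ for all }i\le N\}.
\]

Consider the Gaussian measure with covariance $\sigma^2I$, where $\sigma=\epsilon/16$. The ball $\B$ has measure at least $1/2$. Since $\|g_i\|_2\le2$, each slab has measure at least $15/16$. The measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures \citep{Kha67}. Also, each cut through the centroid retains at most a fraction $1-1/e$ of the volume \citep{Gru60}. Therefore
\[
\tfrac12(15/16)^N(2\pi\sigma^2)^{n/2}\le\operatorname{vol}(A)\le\operatorname{vol}(P)\le(1-1/e)^N(8\pi e/n)^{n/2},
\]
which forces $N=O(\cN(n,\epsilon))$. After more steps than this, the projection onto $\B$ of the point with the smallest value of $H$ has accuracy $\epsilon$.

\section{Proof of Theorems \ref{thm-smooth} and \ref{thm-reg}}
For Theorem~\ref{thm-smooth}, use the construction of Lemma~\ref{lem-main} with $m=B=1$ and $q=N$, so that $\gamma=1/(64\sqrt N)$ and $\tau=\gamma/N$. Let $\kappa=\tau/4$. For a convex $1$-Lipschitz function $F$, define
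\[
(SF)(x)=\min_y\left\{\kappa F(y)+\tfrac12\|x-y\|_2^2\right\}.
\]
This function is convex and has a $1$-Lipschitz gradient. It satisfies $\kappa F-\kappa^2/2\le SF\le\kappa F$, and the minimum is attained within distance $\kappa$ of $x$.

Answer the queries of epoch $t$ with the germs of $SF_t$. The proof of Lemma~\ref{lem-main} is unchanged, since it only uses that the queries of an epoch are determined by the earlier epochs. By Lemma~\ref{lem-adv}(b), these answers are correct for $Sf$. Finally, $(Sf)(x^*)\le0$, while at every query
\[
(Sf)(x)\ge\kappa\gamma-\kappa^2/2\ge\kappa\gamma/2=2^{-15}N^{-2}.
\]

For Theorem~\ref{thm-reg}, split the rounds into blocks of length $d$. The actions in a block depend only on feedback from earlier blocks, so the player is a deterministic $d$-parallel method. Take $m$ from \eqref{choice-m} with $K=d$, which is at least a constant multiple of the value in the theorem. Apply Lemma~\ref{lem-main} with $B=1$ and $q=\min\{q_0,\lceil T/(md)\rceil\}$. Each of the first $\min\{T,mdq\}$ rounds has regret at least $1/(64\sqrt q)$, and the other rounds have nonnegative regret. The three terms of the bound correspond to $T\le md$, to $md<T\le mdq_0$, and to $T>mdq_0$.

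For the upper bound, run the projected subgradient method on $(1-\delta)\B$ with $\delta=1/(2T)$. Compute each vector in \eqref{approx} by the procedure of Appendix~\ref{app-up}, repeating each query until its answer arrives. One step then takes $L=O(dn\ln(nT))$ rounds, and all its actions are within $\delta$ of the current iterate. The regret is $O(L\sqrt{\lceil T/L\rceil})$, and it is always at most $2T$. Hence it is $O(\sqrt{LT})=O(\sqrt{ndT\ln(nT)})$.

\end{document}
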